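# Nearly Tight Sample Complexity of Superset Label Learning from Conditionally Independent Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In superset label learning with bagged data, a learner sees bags of $r$ instances, each bag annotated with exactly the set of its instances' labels. Liu and Dietterich (2014) showed that $\tilde O(rd/(\alpha\epsilon))$ bags suffice for error $\epsilon$ in the realizable case, when instances are independent given their labels. Here $d$ is the Natarajan dimension, and each label appears without any other given label with probability at least $\alpha$. We determine how far this bound can be improved. For $L\ge6$ labels, $\alpha\le1/(2L)$, $d,r\ge2$ and small $\epsilon$, the minimax number of bags is, up to logarithmic factors,

$$\frac d\alpha+\frac d\epsilon\,\min\Big\{\frac1\alpha,\frac{2^r}{r}\Big\}.$$

The costs $1/\alpha$ and $1/\epsilon$ therefore add for bags of fixed size, and multiply once $2^r/r$ reaches $1/\alpha$. Empirical risk minimization can miss this rate by a polynomial factor. The upper bound also holds under a weaker condition that allows one label to imply another.

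## 1. Introduction

An image may be tagged with the kinds of objects it contains, with no indication of which region shows which object. Learning an instance classifier from such data is the superset label learning problem with bagged training data (SLL-B). Its main difficulty is co-occurrence. If two labels nearly always appear together, a classifier that confuses them rarely predicts outside the bag label.

Liu and Dietterich (2014) measure this difficulty by $\alpha$, the least probability that one given label is present and another is absent. They assume that some hypothesis has zero error and that the instances of a bag are independent given their labels. Under these assumptions they prove that empirical risk minimization (ERM) reaches error $\epsilon$ from $\tilde O(rd/(\alpha\epsilon))$ bags. The product $\alpha\epsilon$ looks unavoidable, since supervised learning needs $d/\epsilon$ examples and only an $\alpha$ fraction of the bags may separate a given pair of labels.

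In this paper we show that, under the same assumptions, the product is avoidable for small bags. A bag label says that each listed label is actually present, and this forces the labels in a bag to be dependent. We prove that the rest of a bag always carries a signal of order at least $2^{-r}$ about which of two labels an instance has. The signal can be used without knowing the label distribution, so the rare separating bags are needed only to reach a moderate accuracy.

Two constructions show that little more can be gained. In the first, bags are as close to independent as their bag label permits, and every learner needs order $(d/\epsilon)\min\{1/\alpha,2^r/r\}$ bags. In the second, two common classes are easy to tell apart, but deciding which is which takes order $d/\alpha$ bags. Although only one bit is missing, rare classes that imitate the common ones conceal it. The lower bounds hold for $d,r\ge2$, $L\ge6$, $\alpha\le1/(2L)$ and small $\epsilon$, and our learner matches their sum up to logarithmic factors.

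The improvement is not automatic for ERM, even when the hypothesis must reproduce every bag label exactly. With $r=3$ and $\alpha=\epsilon$, such a learner can need order $d/\epsilon^2$ bags, whereas $\tilde O(d/\epsilon)$ suffice. Our results concern sample size only. The learner is given a lower bound on $\alpha$, and we make no claim about its running time.

## 2. Related Work

Cour, Sapp and Taskar (2011) introduced the ambiguity degree for independent instances. Liu and Dietterich (2014) introduced its analogue $\alpha$ for bags, together with the model studied here. The bound quoted above combines their Theorems 4.2 and 4.4. We know of no earlier improvement of it, and of no matching lower bound.

The closest later work is that of Katz-Samuels, Blanchard and Scott (2019). They recover class distributions from independent samples of mixtures whose label sets are known. They assume that no two labels always appear together, which is the qualitative form of the condition in our Section 4. They allow overlapping classes but need a mixing matrix of full column rank. We need realizability but no rank condition, and our faster rate comes from dependence inside bags.

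Blum and Kalai (1998) and Wang, Tsamoura and Roth (2023) study bags of independent instances. Sabato and Tishby (2012) bound the complexity of predicting bag labels under arbitrary dependence. Li (2026) gives optimal rates when all instance labels are observed. Oner, Lee and Sung (2020) show that a perfect predictor of the number of distinct classes in a bag determines the clustering of the instances.

We borrow several ideas. Separating the learning of clusters from their naming goes back to Castelli and Cover (1995). An instance and the rest of its bag form two conditionally independent views, as in co-training (Blum & Mitchell, 1998). Our first stage is related to learning from positive and unlabeled data (Liu et al., 2002). Our second stage uses the robust test statistic of Suresh (2021) and the selection rule of $\rho$-estimation (Baraud, Birgé & Sart, 2017). The lower bounds use Assouad's method (see Tsybakov, 2009) and the limited independence of random polynomials (Joffe, 1974).

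## 3. Lower Bounds for the SLL-B Problem

Let $\mathcal X$ be an instance space, let $\mathcal Y=\{1,\dots,L\}$, and fix $r\ge2$. A bag is a triple $(X,Y,S)$ with $X\in\mathcal X^r$, $Y\in\mathcal Y^r$ and $S=\{Y_1,\dots,Y_r\}$. A learner receives $(X,S)$ for each of $m$ independent bags from a distribution $\mathcal D$. It may be randomized and may return any classifier. The error of a classifier is

$$Err(h)=\frac1r\sum_{i=1}^r\Pr(h(X_i)\ne Y_i).$$

**Assumption 3.1** *The law of $Y$ is arbitrary. Given $Y$, the instances are independent and $X_i\sim D_{Y_i}$, for some distributions $D_1,\dots,D_L$ on $\mathcal X$. Some $h^\star$ in the hypothesis space $\mathcal H$ has $Err(h^\star)=0$.*

Write $p_a=\frac1r\sum_i\Pr(Y_i=a)$ and $e_a(h)=D_a(h(x)\ne a)$, so that $Err(h)=\sum_ap_ae_a(h)$. Define

$$\alpha(\mathcal D)=\min_{a\ne b}\Pr(a\in S,\ b\notin S).$$

Since $|S|\le r$, we always have $\alpha(\mathcal D)\le r/L$.

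A set of instances is *shattered* by $\mathcal H$ if each instance can be given two distinct labels so that all choices between them are realized in $\mathcal H$. The Natarajan dimension is the largest size of a shattered set.

Let $m^\star=m^\star(d,L,r,\alpha,\epsilon,\delta)$ be the least $m$ with the following property. For every $\mathcal H$ of Natarajan dimension at most $d$, some learner using $m$ bags has error below $\epsilon$ with probability at least $1-\delta$, for all $\mathcal D$ that satisfy Assumption 3.1 and $\alpha(\mathcal D)\ge\alpha$. Put

$$\Phi=\frac1\alpha+\frac1\epsilon\min\Big\{\frac1\alpha,\frac{2^r}r\Big\}.$$

Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1. A lower bound for all learners

**Theorem 3.2** *Suppose $d,r\ge2$, $L\ge6$, $0<\alpha\le1/(2L)$, $0<\epsilon\le1/256$ and $0<\delta\le1/8$. Then*

$$m^\star=\Omega\big(\Phi\,(d+\log(1/\delta))\big).$$

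We prove one lemma for each term of $\Phi$, under the hypotheses of the theorem. Both constructions have $L-1$ *rare* types of bag, each of probability $\alpha$. All other bags are *common*: their label vector is uniform over the nonconstant vectors in $\{1,2\}^r$. Common bags have probability at least $1/2$, so $p_1,p_2\ge1/4$.

**Lemma 3.3** *There is a hypothesis space of size $2^d$ for which every learner needs*

$$m=\Omega\Big(\frac{d+\log(1/\delta)}{\epsilon\,(\alpha+r2^{-r})}\Big).$$

**Proof** The instances are $z_1,\dots,z_L$ and $u_j,v_j$ for $1\le j\le d$. For $\sigma\in\{1,2\}^d$, define

$$h_\sigma(z_a)=a,\qquad h_\sigma(u_j)=\sigma_j,\qquad h_\sigma(v_j)=3-\sigma_j.$$

Let $\rho=32\epsilon$ and let $h_\sigma$ be the target. For $a\in\{1,2\}$, the distribution $D_a$ has mass $1-\rho$ at $z_a$ and mass $\rho/d$ at each of the other $d$ points labeled $a$. For $a\ge3$ it is concentrated at $z_a$.

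The rare label vectors are $(1,3,\dots,3)$, $(2,3,\dots,3)$, and $(a,\dots,a)$ for $a\ge4$. For each label $a$, the bag labels containing $a$ intersect in $\{a\}$. Hence $\alpha(\mathcal D)\ge\alpha$.

Suppose $\sigma$ and $\sigma'$ differ only in coordinate $j$. We bound the total variation distance between the two laws of an observed bag. The rare types contribute at most $2\alpha\rho/d$.

The mixture $\mu=(D_1+D_2)/2$ does not depend on $\sigma$. A common bag has law $\mu^r$ conditioned on the event $N_\sigma$ that $h_\sigma$ is nonconstant on the bag, and $\mu^r(N_\sigma)=1-2^{1-r}\ge1/2$. A bag in $N_\sigma\setminus N_{\sigma'}$ is constant under $h_{\sigma'}$ and contains $u_j$ or $v_j$. The distance between the two laws of a common bag is therefore

$$\frac{\mu^r(N_\sigma\setminus N_{\sigma'})}{1-2^{1-r}}\le2\cdot2^{1-r}\cdot\frac{r\rho}d.$$

Altogether the distance is at most $\rho\kappa/d$, where $\kappa=2\alpha+4r2^{-r}$.

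Let $m\le d/(4\rho\kappa)$ and draw $\sigma$ uniformly. Samples from neighboring targets are within distance $1/4$, so the learner mislabels each $u_j$ with probability at least $3/8$. It therefore mislabels at least $d/8$ of these points with probability at least $2/7>\delta$. Each mistake costs at least $\rho/(4d)$, so the error is then at least $\epsilon$.

Next compare $\sigma=(1,\dots,1)$ with $\sigma=(2,\dots,2)$. Their bag laws are within distance $\rho\kappa\le1/2$, so their samples can be coupled to coincide with probability at least $e^{-2\rho\kappa m}$. Every classifier has error at least $\rho/8\ge\epsilon$ for one of these two targets. Success thus requires $e^{-2\rho\kappa m}\le2\delta$. The two bounds on $m$ give the claim. ∎

**Lemma 3.4** *There is a hypothesis space of Natarajan dimension at most $d$ for which every learner needs $m=\Omega\big((d+\log(1/\delta))/\alpha\big)$.*

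**Proof** Let

$$k=\lfloor d/2\rfloor,\qquad m_0=\max\Big\{\frac k{12\alpha},\frac{\log(1/(4\delta))}{6\alpha}\Big\},$$

and choose a prime $q\ge6(m_0r+k^2)$. The instance space consists of points $z_5,\dots,z_L$ and two copies of the plane $\mathbb F_q^2$, called sheets $0$ and $1$.

A hypothesis is specified by a bit $s$ and two polynomials $P_0,P_1$ of degree less than $k$:

- On sheet $s$, the graph of $P_s$ has label $4$ and all other points have label $1$.
- On sheet $1-s$, the graph of $P_{1-s}$ has label $3$ and all other points have label $2$.
- Each $z_a$ has label $a$.

A shattered set lies in the sheets, where the label of any one point determines $s$. If the set has at least two points, two shattering hypotheses that differ at just one of them have the same $s$. Hence all the shattering hypotheses have the same $s$. A graph containing $k$ points of another graph equals that graph, so at most $k$ points are shattered on each sheet. The dimension is thus at most $2k\le d$.

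Let $D_a$ be uniform on the points that the target labels $a$. The rare label vectors are $(a,\dots,a)$ for $a\ge5$, together with the three *decoy* types

$$(1,3,5,\dots,5),\qquad(2,4,5,\dots,5),\qquad(3,4,6,\dots,6).$$

In a decoy bag the first two entries appear in random order, and the padding is absent when $r=2$. Again the bag labels containing $a$ intersect in $\{a\}$, so $\alpha(\mathcal D)\ge\alpha$.

Draw $s,P_0,P_1$ uniformly and independently, and let $m\le m_0$. The *skeleton* of the sample is the observed sample with the coordinates inside the sheets erased. Its law is the same for all targets. Indeed, a decoy bag has one point on each sheet in random order, and the sheet pattern of a common bag is uniform over the nonconstant patterns.

Fix $s$ and a skeleton with $K\le k$ decoy bags. We compare the erased coordinates with independent uniform points of $\mathbb F_q^2$.

- Replacing each instance of class $1$ or $2$ by a uniform point of its sheet changes the law by at most $mr/q$ in total variation.
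- Each sheet has at most $k$ instances of class $3$ or $4$. Their first coordinates are independent and uniform, and are distinct within each sheet except with probability at most $k^2/q$. When they are distinct, polynomial interpolation shows that the second coordinates are independent and uniform.

For either value of $s$, the conditional law of the sample is therefore within $1/6$ of one fixed law. Any guess of $s$ is wrong with probability at least $\Pr(K\le k)/3$.

Given the learner's output, guess $s=0$ exactly when at least half of sheet $0$ receives label $1$. If the guess is wrong, the output errs on at least a quarter of the points of that sheet outside the graph. Those points form class $1$ or class $2$, so the error is at least $1/16$.

Finally, $K$ is binomial with parameters $m$ and $3\alpha$. If $m\le k/(12\alpha)$, Markov's inequality gives $\Pr(K\le k)\ge3/4$. If $m\le\log(1/(4\delta))/(6\alpha)$, then $\Pr(K=0)\ge e^{-6\alpha m}\ge4\delta$. In both cases the failure probability exceeds $\delta$ for some target. ∎

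**Proof of Theorem 3.2.** Both hypothesis spaces have Natarajan dimension at most $d$. So $m^\star$ is at least each of the two bounds, and hence at least their average. ∎

**Remark** Suppose bag labels could contain extra labels. The common bags of Lemma 3.3 could then have law $\mu^r$ and still be labeled $\{1,2\}$. This gives $\kappa=2\alpha$ and a lower bound of order $d/(\alpha\epsilon)$ for every $r\ge2$. Any faster rate must use the fact that bag labels are exact.

### 3.2. A lower bound for ERM learners

A *superset ERM* returns some $h\in\mathcal H$ with $h(X_i)\in S$ for all training instances. A *matching ERM* satisfies the stronger requirement $\{h(X_1),\dots,h(X_r)\}=S$ on all training bags.

**Theorem 3.5** *Let $L\ge3$, $0<\alpha\le1/(2L)$ and $0<\epsilon\le1/8$. There are a hypothesis space of size $2^d$ and a distribution satisfying Assumption 3.1 with $\alpha(\mathcal D)\ge\alpha$ on which each of the following has error at least $\epsilon$ with probability at least $1/2$:*

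1. *some superset ERM, when $m\le d/(32\alpha\epsilon)$;*
2. *some matching ERM, when $m\le d/\big(32\alpha\epsilon+4(8\epsilon)^{r-1}\big)$.*

**Proof** The hypotheses label $z_a$ by $a$ and label $u_1,\dots,u_d$ arbitrarily in $\{1,2\}$. The target labels every $u_j$ by $2$. With $\rho=8\epsilon$, let $D_2$ have mass $\rho/d$ at each $u_j$ and the remaining mass at $z_2$. Every other $D_a$ is concentrated at $z_a$. Use the rare types of Lemma 3.3, and give all other bags the label vector $(1,2,\dots,2)$. Then $p_2\ge1/4$.

Each learner picks an admissible hypothesis that labels as many $u_j$ as possible by $1$. Mark every $u_j$ seen in a rare bag. For the matching ERM, also mark one $u_j$ from each remaining bag that does not contain $z_2$. Labeling the marked points by $2$ and the other $u_j$ by $1$ is admissible.

The expected number of marks is at most $m\alpha\rho$ in the first case and $m(\alpha\rho+\rho^{r-1})$ in the second. Both are at most $d/4$. With probability at least $1/2$, the learner therefore mislabels at least $d/2$ points and has error at least $\rho/8=\epsilon$. ∎

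## 4. Upper Bounds for the SLL-B Problem

This section uses Assumption 3.1 and allows any $L,r\ge2$. Define

$$\beta(\mathcal D)=\min\Big\{\min_a\Pr(a\in S),\ \min_{a\ne b}\Pr(\text{exactly one of }a,b\text{ is in }S)\Big\}.$$

This depends only on the law of $Y$, and $\beta(\mathcal D)\ge\alpha(\mathcal D)$. The *distinct occurrence condition* is $\beta(\mathcal D)\ge\beta$ for a number $\beta>0$ known to the learner. It permits a background label that belongs to every bag, in which case $\alpha(\mathcal D)=0$.

The learner shuffles each bag, so we may assume that $Y$ is exchangeable. It splits $4n$ bags into four parts of size $n$. We write $\widehat{\Pr}$ and $\widehat E$ for empirical averages over the part under discussion. Let $\Pi(n)$ be the largest number of labelings of $n$ instances by $\mathcal H$, and set

$$\Lambda_k=\log\frac{96\,kL^2\,\Pi(3kn)}\delta,\qquad k\in\{1,r\}.$$

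We assume the usual measurability conditions on $\mathcal H$.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet & Lugosi, 2005, Theorem 5.1). Suppose a family of events has at most $N$ patterns on any $2n$ points. Then, with probability at least $1-\delta'$, every event $A$ in the family satisfies

$$|\widehat{\Pr}(A)-\Pr(A)|\le2\sqrt{\max\{\widehat{\Pr}(A),\Pr(A)\}\,\frac{\log(8N/\delta')}n}.$$

In particular, if $N\le3kL^2\Pi(3kn)$, then with probability at least $1-\delta/4$ every such $A$ satisfies

$$\Big|\sqrt{\widehat{\Pr}(A)}-\sqrt{\Pr(A)}\Big|\le t,\qquad t=2\sqrt{\Lambda_k/n}.\tag{1}$$

### 4.1. A bound that does not depend on the bag size

**Theorem 4.1** *Suppose the distinct occurrence condition holds and $n\ge400\Lambda_1/\beta$. Some learner returns $h\in\mathcal H$ with $Err(h)\le288\Lambda_1/(\beta n)$ with probability at least $1-\delta$.*

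We prove a stronger statement that also controls the error on each class.

**Lemma 4.2** *Let $k\in\{1,r\}$ and suppose $t\le\sqrt\beta/10$. From the first two parts one can construct $V\subseteq\mathcal H$ such that, with probability at least $1-\delta/2$, we have $h^\star\in V$ and*

$$Err(h)\le\frac{72t^2}\beta,\qquad\max_ae_a(h)\le\frac{72rt^2}\beta\qquad\text{for all }h\in V.$$

**Proof** Write $a\rhd b$ if $\widehat{\Pr}(a\in S,b\notin S)\ge\beta/4$ on the first part, and assume (1) for these at most $L^2$ events. Then $a\rhd b$ implies $\Pr(a\in S,b\notin S)\ge\beta/9$. For $a\ne b$, one of the two directions has probability at least $\beta/2$, so $a\rhd b$ or $b\rhd a$. Fix this relation.

Let $\mathcal G$ consist of the sure event and the events $\{a\in S\}$. Let $V_0$ be the set of hypotheses that never predict outside $S$ on the second part. Define $V$ as the set of $h\in V_0$ such that, on that part,

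$$\widehat{\Pr}\big(G,\ h(X_1)\rhd g(X_1)\big)\le4\tau^2\,\widehat{\Pr}(G)\quad\text{for all }g\in V_0,\ G\in\mathcal G,\tag{2}$$

where $\tau=3t/\sqrt\beta$.

Let $A_{a,h}$ be the event that $a\in S$ and that $h$ predicts outside $S$ on the first instance with true label $a$. Assume (1) on the second part for the events

$$A_{a,h},\qquad G,\qquad G\cap\{h^\star(X_1)\rhd h(X_1)\},\qquad G\cap\{h(X_1)\rhd h^\star(X_1)\},$$

with $a\in\mathcal Y$, $h\in\mathcal H$ and $G\in\mathcal G$. They have at most $(4L+3)\Pi(2n)\le3L^2\Pi(2n)$ patterns.

For $h\in V_0$ we have $\widehat{\Pr}(A_{a,h})=0$. Conditional independence then gives

$$t^2\ge\Pr(A_{a,h})=\sum_bD_a(h(x)=b)\Pr(a\in S,b\notin S)\ge\frac\beta9\,D_a(a\rhd h(x)).$$

Each $G$ is determined by $Y$, so

$$\Pr\big(G,\ h^\star(X_1)\rhd h(X_1)\big)\le\tau^2\Pr(G)\qquad\text{for all }h\in V_0.\tag{3}$$

Since $\Pr(G)\ge\beta$, we have both $t\le\sqrt{\Pr(G)}/10$ and $t\le\tau\sqrt{\Pr(G)}/3$. Take $h=h^\star$ in (2). By (1) and (3), the square root of the left side is at most $\frac43\tau\sqrt{\Pr(G)}$, and that of the right side is at least $1.8\,\tau\sqrt{\Pr(G)}$. Thus $h^\star\in V$.

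For $h\in V$, take $g=h^\star$ in (2) and apply (1) to obtain

$$\Pr\big(G,\ h(X_1)\rhd h^\star(X_1)\big)\le\big(2.2+\tfrac13\big)^2\tau^2\Pr(G)\le7\tau^2\Pr(G).$$

Together with (3), this gives $\Pr(G,\ h(X_1)\ne Y_1)\le8\tau^2\Pr(G)$. The sure event yields the first claim. The event $G=\{a\in S\}$ yields $p_ae_a(h)\le8\tau^2rp_a$, which is the second. ∎

**Proof of Theorem 4.1.** Take $k=1$ and return any member of $V$. ∎

**Remark** The requirement that no two labels always occur together cannot be dropped. Suppose $a$ and $b$ occur with positive probability, and always together. Take $\mathcal X=\mathcal Y$ and $X=Y$, and let $\mathcal H$ contain the identity and the transposition of $a$ and $b$. Transposing the hidden labels changes the target but not the law of $(X,S)$. Every classifier has error at least $(p_a+p_b)/2$ in one of the two problems.

### 4.2. A faster rate for small bags

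**Theorem 4.3** *Suppose the distinct occurrence condition holds and $n\ge64000\,r^3\Lambda_r/\beta$. Some learner returns $\hat h\in\mathcal H$ such that, with probability at least $1-\delta$,*

$$Err(\hat h)\le4500\cdot\frac{2^r}r\cdot\frac{\Lambda_r}n.$$

The error bound no longer involves $\beta$. The learner compares two hypotheses on the bags where they disagree about exactly one instance. If either hypothesis is the target, all other labels in such a bag are known, and they provide evidence about the disputed one. We need four lemmas.

For a position $i$ and a label $c$, define the *context count*

$$\phi_c=\begin{cases}\bot&\text{if }c\notin S,\\ \#\{j\ne i:Y_j=c\}&\text{if }c\in S.\end{cases}$$

It can be computed from $S$ and the labels at the other positions. Let $W$ be an exchangeable law for $Y$, and put $w_a=W(Y_1=a)$. For $a\ne b$, take $i=1$ and define

$$Q_{ab}(c,z)=\tfrac12\,W(\phi_c=z\mid Y_1=a),\qquad c\in\{a,b\},\ z\in\{\bot,0,\dots,r-1\}.\tag{4}$$

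The distributions $Q_{ab}$ and $Q_{ba}$ live on the same finite set. We measure their distance by $\mathrm H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$.

**Lemma 4.4** *If $W$ is exchangeable and $\beta(W)>0$, then for all $a\ne b$,*

$$\mathrm H^2(Q_{ab},Q_{ba})\ge\max\Big\{\frac{2^{-r}}3,\ \frac{\beta(W)}{4r^2w_a}\Big\}.$$

**Proof** The first bound is symmetric in $a$ and $b$, so assume $w_a\le w_b$ while proving it. Let $M$ be the number of occurrences of $a$ in $Y$. For $0\le j\le r-1$, put

$$x_j=W(\phi_a=j\mid Y_1=a),\qquad y_j=W(\phi_a=j\mid Y_1=b).$$

Because the bag label is exact, $y_0=0$. For $j\ge1$, exchangeability gives

$$x_{j-1}=\frac{j\,W(M=j)}{rw_a},\qquad y_j\le\frac{(r-j)\,W(M=j)}{rw_b}\le\frac{r-j}j\,x_{j-1}.$$

Let $B_j=\binom{r-1}j$ and $\xi_j=|\sqrt{x_j}-\sqrt{y_j}|$. Since $B_j/B_{j-1}=(r-j)/j$,

$$\sqrt{x_0}=\xi_0,\qquad\sqrt{\frac{x_j}{B_j}}\le\frac{\xi_j}{\sqrt{B_j}}+\sqrt{\frac{x_{j-1}}{B_{j-1}}}.$$

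Iterate this inequality and apply Cauchy–Schwarz with $\sum_i1/B_i\le3$. The result is $x_j\le3B_j\sum_i\xi_i^2$. Summing over $j$ gives $1\le3\cdot2^{r-1}\sum_i\xi_i^2$. The first bound follows because $\mathrm H^2\ge\frac12\sum_i\xi_i^2$.

For the second bound, let $\gamma=\beta(W)/(2r)$ and note that $\gamma\le w_a$. By exchangeability, at least one of $W(Y_1=a,b\notin S)$ and $W(Y_1=b,a\notin S)$ is at least $\gamma$.

In the first case, $Q_{ab}(b,\bot)\ge\gamma/(2w_a)$ while $Q_{ba}(b,\bot)=0$. In the second case, $Q_{ab}(a,\bot)=0$. Since $W(Y_1=b,a\in S)\le(r-1)w_a$, we also have

$$Q_{ba}(a,\bot)\ge\frac12\cdot\frac\gamma{\gamma+(r-1)w_a}\ge\frac\gamma{2rw_a}.$$

Either case proves the bound. ∎

The learner does not know these distributions. The next lemma, a standard fact about robust tests, shows that estimates are enough.

**Lemma 4.5** *Let $Q,Q',\hat Q,\hat Q'$ be distributions on a finite set. Suppose $\mathrm H(Q,\hat Q)$ and $\mathrm H(Q',\hat Q')$ are at most $\mathrm H(Q,Q')/11$. Let $f=(\hat Q-\hat Q')/(\hat Q+\hat Q')$, with $0/0=0$. Then*

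$$E_Qf\ge\mathrm H^2(Q,Q')/6,\qquad E_Qf^2\le5E_Qf.$$

**Proof** Put $\Delta=\sum(\hat Q+\hat Q')f^2$ and $\eta=\mathrm H(Q,\hat Q)$. Direct calculation gives $E_{\hat Q}f=\Delta/2$, $E_{\hat Q}f^2\le\Delta$, and

$$\sqrt\Delta\ge\mathrm H(\hat Q,\hat Q')\ge\tfrac9{11}\mathrm H(Q,Q')\ge9\eta.$$

As $|f|\le1$, we have $\|f\sqrt Q\|_2\le\sqrt\Delta+\eta$. By Cauchy–Schwarz,

$$|E_Qf-E_{\hat Q}f|\le\eta\,(2\sqrt\Delta+\eta)\le\Delta/4.$$

Hence $E_Qf\ge\Delta/4\ge\mathrm H^2(Q,Q')/6$, and $E_Qf^2\le\frac{100}{81}\Delta\le5E_Qf$. ∎

We now define a score $T_{h,g}$ for each pair $h,g\in\mathcal H$. Call a bag *clean* if $h$ and $g$ agree on all its instances, and treat their common predictions as its labels. Compute $\hat Q_{ab}$ from (4), using the empirical distribution of the clean bags in the third part. Put

$$f_{ab}=\frac{\hat Q_{ab}-\hat Q_{ba}}{\hat Q_{ab}+\hat Q_{ba}},$$

or $f_{ab}=0$ if either estimate is undefined.

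Suppose that on a new bag $h$ and $g$ disagree at exactly one position $i$, with $h(X_i)=a$ and $g(X_i)=b$. Compute the context counts at $i$ from their common predictions, and set

$$T_{h,g}=\tfrac12\big(f_{ab}(a,\phi_a)+f_{ab}(b,\phi_b)\big).$$

On all other bags set $T_{h,g}=0$. Then $|T_{h,g}|\le1$ and $T_{g,h}=-T_{h,g}$.

**Lemma 4.6** *Under the hypotheses of Theorem 4.3, the following holds with probability at least $1-\delta/4$ over the third part. Every $g\in\mathcal H$ with $\max_ae_a(g)\le1/(2r)$ satisfies*

$$E\,T_{h^\star,g}\ge\frac{r2^{-r}}{36}\,Err(g),\qquad E\,T_{h^\star,g}^2\le5\,E\,T_{h^\star,g}.$$

**Proof** Take $k=r$, so that $t^2\le\beta/(16000r^3)$. Assume (1) for the events

$$A_{g,a,c,z}=\{\text{the bag is clean for }(h^\star,g),\ Y_1=a,\ \phi_c=z\},$$

where $\phi_c$ is taken at position $1$. They have at most $(r+1)L^2\Pi(2rn)$ patterns.

Fix $g$ as in the statement and write $e_a=e_a(g)$. Given $Y=y$, the bag is clean with probability $\prod_i(1-e_{y_i})\ge1/2$. Let $Z\ge1/2$ be the overall probability of a clean bag. The labels of a clean bag have the exchangeable law

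$$W(y)=\frac{\Pr(Y=y)}Z\prod_i(1-e_{y_i})\ge\frac{\Pr(Y=y)}2.$$

Thus $\beta(W)\ge\beta/2$ and $w_a\ge\beta/(2r)$. Define $Q_{ab}$ from this $W$.

We first check the estimates. For $a\ne b$, let $v$ be the vector with the $2(r+1)$ entries $\sqrt{\Pr(A_{g,a,c,z})/2}$, where $c\in\{a,b\}$. Let $\hat v$ be its empirical version. Then

$$\|v\|^2=Zw_a\ge w_a/2,\qquad\|\hat v-v\|^2\le2rt^2<\|v\|^2.$$

So $\hat v\ne0$ and $\hat Q_{ab}$ is defined. Normalizing $v$ and $\hat v$ gives $\sqrt{Q_{ab}}$ and $\sqrt{\hat Q_{ab}}$, whose distance is at most $2\|\hat v-v\|/\|v\|$. By the second bound of Lemma 4.4,

$$\mathrm H^2(Q_{ab},\hat Q_{ab})\le\frac{16rt^2}{w_a}\le\frac\beta{1000r^2w_a}\le\frac{\mathrm H^2(Q_{ab},Q_{ba})}{125}.$$

The same holds with $a$ and $b$ exchanged. Lemma 4.5 and the first bound of Lemma 4.4 now give

$$E_{Q_{ab}}f_{ab}\ge2^{-r}/18,\qquad E_{Q_{ab}}f_{ab}^2\le5E_{Q_{ab}}f_{ab}.\tag{5}$$

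Next consider a new bag. For $y_1=a$ and $b\ne a$, conditional independence gives

$$\Pr\big(Y=y,\ g(X_1)=b,\ g\text{ is correct elsewhere}\big)=W(y)\cdot\frac{Z\,D_a(g(x)=b)}{1-e_a}.$$

The last factor does not depend on $y_2,\dots,y_r$. Given that the only disagreement is at position $1$ and has type $(a,b)$, the labels therefore have law $W(\cdot\mid Y_1=a)$. The conditional mean of $T_{h^\star,g}$ is $E_{Q_{ab}}f_{ab}$. By convexity, its conditional second moment is at most $E_{Q_{ab}}f_{ab}^2$. The other positions are symmetric.

Exactly one disagreement occurs with probability

$$r\,E\Big[e_{Y_1}\prod_{j\ge2}(1-e_{Y_j})\Big]\ge\frac r2\,Err(g).$$

Averaging (5) over the position and type of the disagreement proves both claims. ∎

The last lemma is a standard symmetrization bound, proved here in the form we need.

**Lemma 4.7** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions with at most $N$ restrictions to any $2n$ points. With probability at least $1-\delta'$ over $n$ independent draws, every $f\in\mathcal F$ satisfies*

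$$\widehat Ef\ge Ef-\tfrac1{10}Ef^2-31u,\qquad u=\frac{\log(2N/\delta')}n.$$

**Proof** Let $(\omega_i)$ be the sample and $(\omega_i')$ an independent copy, and put $\zeta_i=f(\omega_i')-f(\omega_i)$. Swapping pairs at random preserves the joint law and gives the $\zeta_i$ independent random signs. Since $\cosh x\le e^{x^2/2}$, summing over restrictions shows that for $\lambda>0$,

$$E\sup_f\exp\sum_i\big(\lambda\zeta_i-\lambda^2\zeta_i^2/2\big)\le N.$$

Use $\zeta_i^2/2\le f(\omega_i)^2+f(\omega_i')^2$, then Jensen's inequality over the copy, and then Markov's inequality. With probability at least $1-\delta'/2$, every $f$ satisfies

$$Ef-\widehat Ef\le\lambda(Ef^2+\widehat Ef^2)+u/\lambda.$$

Applied to the class $\{-f^2\}$ with $\lambda=1/3$, this gives $\widehat Ef^2\le2Ef^2+4.5u$. Apply it also to $\mathcal F$ with $\lambda=1/30$ and substitute. ∎

**Proof of Theorem 4.3.** Construct $V$ by Lemma 4.2 with $k=r$. Using the fourth part, return

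$$\hat h\in\arg\min_{h\in V}\ \max_{g\in V}\ \widehat E\,T_{g,h}.$$

The scores take finitely many values, so the extrema are attained. If $V$ is empty, return any hypothesis.

With probability at least $1-3\delta/4$, the conclusions of Lemmas 4.2 and 4.6 both hold. Then $h^\star\in V$, and every $g\in V$ has $e_a(g)\le72rt^2/\beta\le1/(2r)$. Condition on the first three parts.

On any $2n$ bags, $T_{h^\star,g}$ is determined by the predictions of $g$ on those bags and on the third part. The class $\{T_{h^\star,g}:g\in V\}$ thus has at most $\Pi(3rn)$ restrictions. By Lemmas 4.6 and 4.7, with probability at least $1-\delta/4$,

$$\widehat E\,T_{h^\star,g}\ge\tfrac12E\,T_{h^\star,g}-31\Lambda_r/n\qquad\text{for all }g\in V.\tag{6}$$

The expectations in (6) are nonnegative. By antisymmetry, the objective at $h^\star$ is at most $31\Lambda_r/n$, and hence $\widehat E\,T_{h^\star,\hat h}\le31\Lambda_r/n$. Taking $g=\hat h$ in (6) gives $E\,T_{h^\star,\hat h}\le124\Lambda_r/n$. Lemma 4.6 then yields $Err(\hat h)\le4464\cdot2^r\Lambda_r/(rn)$. ∎

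### 4.3. The minimax sample complexity

**Theorem 4.8** *Under the hypotheses of Theorem 3.2,*

$$\Omega\Big(\Phi\big(d+\log\tfrac1\delta\big)\Big)\le m^\star\le O\Big(\Phi\,\log^3\tfrac1\alpha\,\big(d\log(d\Phi)+\log\tfrac1\delta\big)\Big).$$

*Both bounds remain true if the requirement $\alpha(\mathcal D)\ge\alpha$ is weakened to $\beta(\mathcal D)\ge\alpha$.*

**Proof** The lower bound is Theorem 3.2, and enlarging the family of distributions preserves it.

For the upper bound take $\beta=\alpha$. Natarajan's (1989) lemma states that $\Pi(n)\le n^dL^{2d}$. For $A\ge1$ we have $d\log n\le d\log(2Ad)+n/(2A)$. Therefore $n\ge A\Lambda_k$ holds for some

$$n=O\big(A\,(d\log(AdkL)+\log(1/\delta))\big).$$

If $2^r/r\ge1/\alpha$, apply Theorem 4.1 with $A=400/(\alpha\epsilon)=O(\Phi)$. Otherwise $r=O(\log(1/\alpha))$, and we apply Theorem 4.3 with

$$A=64000\Big(\frac{r^3}\alpha+\frac{2^r}{r\epsilon}\Big)=O\big(\Phi\log^3\tfrac1\alpha\big).$$

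In both cases $k,L\le A$ and $\log A=O(\log\Phi)$. ∎

**Remark** For hypothesis spaces of size at most $2^d$ with $d\ge\log(rL)$, we have $\Lambda_r=O(d+\log(1/\delta))$. Lemma 3.3 uses a space of this size. For these spaces and all sufficiently small $\epsilon$, the worst-case sample complexity in the range of Theorem 3.2 is therefore

$$\Theta\Big(\frac{d+\log(1/\delta)}\epsilon\,\min\Big\{\frac1\alpha,\frac{2^r}r\Big\}\Big),$$

with no logarithmic gap.

## 5. Conclusion and Future Work

For realizable SLL-B with exact bag labels and conditionally independent instances, we determined the minimax sample complexity up to logarithmic factors in the range of Theorem 3.2. When $2^r/r\ge1/\alpha$, the bound of Liu and Dietterich can be improved by its factor $r$, and beyond that only by logarithms. For bags of fixed size, co-occurrence imposes only an initial cost of about $d/\alpha$ bags. After that, the error falls at the supervised rate, up to logarithms and a factor depending on $r$.

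Three questions remain open. The factor $r^3$ in the initial cost may not be necessary. Our learner compares all pairs of surviving hypotheses, and we do not know whether a learner with only an ERM oracle can attain the same rate efficiently. Finally, the remark after Theorem 3.2 shows that extra labels can erase the gain, and it would be useful to know the rate when such labels are very rare.
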